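# Automatic Parallelization by Table Look-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Speculative parallelization is usually explained by building a tree of possible runs and then finding the true run inside it. This is the route taken by Teytaud and Teytaud to their automatic parallelization theorem: if an optimization algorithm evaluates λ points per iteration and its selection step has K possible outcomes, then D iterations can be performed at once with λ(1 + K + ⋯ + K^(D−1)) evaluations. In this paper we give a short proof of the full theorem in which no branch is labelled or selected. The transition map of the algorithm is tabulated on a finite set of states, and the table is iterated. The same proof gives a smaller number of evaluations when few distinct states are reachable.

## 1 Introduction

Evolutionary algorithms evaluate the individuals of a generation independently, but each generation has to wait for the previous one. Theorem 1 of Teytaud and Teytaud [1] shows that extra processors can reduce this waiting, provided that selection has finitely many outcomes. The resulting speed-up is logarithmic in the number of processors.

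We reprove that theorem from one observation: to iterate a map D times from a given state, it is enough to know the map on *some* set containing the first D points of the orbit. Nothing needs to be known about how the elements of that set are related. The theorem is from [1] and speculation is an older idea; our contribution is the simpler argument.

Section 2 recalls earlier work. Section 3 gives the model, the theorem and its complete proof. Section 4, which is not needed for that proof, discusses when the number of evaluations can be lowered. Section 5 concludes.

## 2 Complexity bounds and speculative methods

Lower bounds on the running time of comparison-based optimization are obtained in [2, 3] by counting the outcomes of selection. Under a VC-dimension assumption on the fitness functions, they allow the convergence ratio of selection-based evolution strategies to grow at most logarithmically with the population size. The theorem of [1] supplies a speed-up with the same logarithmic dependency. These bounds motivate the theorem but are not used below.

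Two families of ideas are close to this paper:

- **Trees of possible runs.** The method described in [1] computes every branch of such a tree and keeps the one actually taken. It had been used for simulated annealing [4] and Markov chain Monte Carlo [5]; see also [6]. It also underlies the standard replacement of D adaptive Boolean queries by 2^D − 1 parallel ones (see, e.g., [7]).
- **Tables of transitions.** Replacing a computation by a look-up is memoization [8]. Tabulating transition maps and composing the tables is a classical way of running finite automata in parallel [9], and speculatively computed transitions are cached in [10].

Our proof applies the second idea to the model of [1]. The detailed proofs of [1] are deferred to a long version which we have not been able to consult. Our comparison is therefore with the tree argument as outlined in [1] and presented in [6].

## 3 Automatic parallelization by table look-up

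We use the model of [1]. Let S be a domain and f : S → ℝ a fitness function, applied to tuples coordinate by coordinate. A *λ-optimization algorithm* has a random seed θ, an initial state I₀, and three maps O₁, g, O₂, none of which depends on f. Its iteration n ≥ 0 is

$$(x_{n\lambda+1},\dots,x_{(n+1)\lambda}) = O_1(\theta,I_n), \tag{1}$$

$$Y_n = f(x_{n\lambda+1},\dots,x_{(n+1)\lambda}), \tag{2}$$

$$g_n = g(Y_n), \tag{3}$$

$$I_{n+1} = O_2(I_n,\theta,g_n). \tag{4}$$

These are the generation, evaluation, selection and update steps. The map g takes its values in a finite set Γ, whose cardinality K is the *branching factor*. For fixed f and θ, one iteration applies the *transition map*

$$T(I)=O_2\bigl(I,\theta,g(f(O_1(\theta,I)))\bigr),$$

so that Iₙ = Tⁿ(I₀).

A λ′-optimization algorithm, with λ′ ≥ λ and visited points x′₁, x′₂, …, *simulates the first algorithm with speed-up D* if, for every f and θ,

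$$x'_{n\lambda'+i}=x_{nD\lambda+i}\qquad(n\ge 0,\ 1\le i\le\lambda). \tag{5}$$

**Theorem 1 (Automatic parallelization [1]).** *Take a λ-optimization algorithm with branching factor K and an integer D ≥ 1. Put m = 1 + K + ⋯ + K^(D−1) and λ′ = λm; for K ≥ 2 this reads*

$$\lambda'=\lambda\,\frac{K^D-1}{K-1}. \tag{6}$$

*Then some λ′-optimization algorithm simulates it with speed-up D.*

**Proof.** Given θ and a state I, let R(θ, I) be the set of states obtained from I by fewer than D updates O₂(·, θ, γ), with arbitrary outcomes γ ∈ Γ. This set does not depend on f and has at most m elements. List them as J₁ = I, J₂, …, Jₘ, with repetitions if necessary. Keep the same seed and initial state, and define

$$
\begin{aligned}
O_1'(\theta,I)&=\bigl(O_1(\theta,J_1),\dots,O_1(\theta,J_m)\bigr),\\
g'(Z_1,\dots,Z_m)&=\bigl(g(Z_1),\dots,g(Z_m)\bigr)\qquad(Z_j\in\mathbb R^\lambda),\\
O_2'\bigl(I,\theta,(\gamma_1,\dots,\gamma_m)\bigr)&=\tau^D(I).
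\end{aligned}
$$

Here the table τ sends each J ∈ R(θ, I) to O₂(J, θ, γⱼ), where j is the first position of J in the list, and fixes all other states. These maps do not involve f, and g′ has finite range, so they form a λ′-optimization algorithm.

When this algorithm is run on f, we have γⱼ = g(f(O₁(θ, Jⱼ))), which says that τ = T on R(θ, I). This set contains I, T(I), …, T^(D−1)(I), so

$$\tau^D(I)=T^D(I).$$

The new algorithm is therefore in state $I_{nD}$ at iteration n. Since J₁ is always the current state, its first λ points are $O_1(\theta,I_{nD})$. This is Eq. 5. ∎

**Remark 1 (The logarithmic speed-up).** Let K ≥ 2. Solving Eq. 6 gives

$$D=\frac{\log\bigl(1+\frac{\lambda'}{\lambda}(K-1)\bigr)}{\log K}.$$

For an arbitrary number λ′ ≥ λ of processors, round this value down. The spare processors evaluate copies of the first point, and their results are ignored. The speed-up is then greater than log(λ′/λ)/log K − 1, and is Θ(log λ′) for fixed λ and K. No point of the original run is skipped: iteration n evaluates the populations of all the original iterations nD, …, nD + D − 1.

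**Remark 2 (What is simplified).** Written out in the form of Eqs. 1–4, the tree argument has three parts:

1. Label the speculative states by sequences of outcomes, and assign the labels to processors.
2. Extract a branch recursively, each outcome deciding which block of fitness values is read next.
3. Check, depth by depth, that the labels and states on that branch are those of the sequential run.

In the proof above, the order of J₂, …, Jₘ is irrelevant, and selection treats every block independently. Correctness reduces to the equality τ = T on R(θ, I), which holds by definition.

In exchange, g′ reports all m outcomes instead of only the D useful ones, and the look-up compares states. The theorem restricts neither. If g uses only comparisons of fitness values, then so does g′.

## 4 Some algorithms need fewer evaluations, but not all

### 4.1 Algorithms with few reachable states

The value of m entered the proof only as a bound on the size of a set. Sequences of outcomes which lead to the same state therefore share a single block of evaluations.

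**Proposition 1.** *The conclusion of Theorem 1 holds with λ′ = λm for any integer m such that |R(θ, I)| ≤ m for all θ and I. In particular, if for each θ the K maps O₂(·, θ, γ) commute with one another, it holds with λ′ = λD^K.*

**Proof.** The proof of Theorem 1 gives the first claim unchanged. If the updates commute, an element of R(θ, I) is determined by how many times each of them is applied. Each of these K numbers lies in {0, …, D − 1}, so |R(θ, I)| ≤ D^K. ∎

This is a statement about simulation in the sense of Eq. 5. It makes no claim about the convergence ratio of such algorithms.

### 4.2 The worst case

A standard adversary argument shows that Eq. 6 cannot be improved in the general model, where g need not be comparison-based and f is arbitrary.

**Proposition 2.** *For all λ ≥ 1 and K ≥ 2, there is a λ-optimization algorithm on S = ℝ, with branching factor K, such that every λ′-optimization algorithm simulating it with speed-up D satisfies λ′ ≥ λ(K^D − 1)/(K − 1).*

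**Proof.** The states are the finite words over Γ = {0, …, K − 1}, the initial state is the empty word, and the seed is unused. Give each word a population of λ real points, all these points being distinct within and across populations. Let g(y₁, …, y_λ) = ⌊y₁ + ⋯ + y_λ⌋ mod K, and let O₂ append this letter to the current word.

Suppose that a simulating algorithm has λ′ < λ(K^D − 1)/(K − 1), and fix its seed. Its first population does not depend on f. By counting, it omits a point z belonging to the population of some word w of length less than D.

For each proper prefix u of w, let the value of f at the first point of u's population be the letter following u in w. Let f be 0 elsewhere. Let h agree with f except that h(z) = 1.

On both functions the original algorithm reaches w. It then appends 0 for f and 1 for h, so its states at iteration D differ, and so do its populations. The simulating algorithm sees the same values for f and h at iteration 0, and hence generates the same population at iteration 1. This contradicts Eq. 5 for n = 1. ∎

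## 5 Conclusion

First, we have proved the automatic parallelization theorem of [1], with its exact number of evaluations and no additional assumption, by tabulating the transition map on the reachable states and iterating the table. Second, the same proof shows that it suffices to count distinct states rather than sequences of outcomes (Proposition 1). Finally, when only λ and K are known and the fitness function is arbitrary, the number of evaluations given in [1] is optimal (Proposition 2).
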